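# Global Convergence of a Majorization–Minimization Approach for the Noisy Graphical Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating a sparse precision matrix from noisy Gaussian observations leads to a nonconvex penalized likelihood problem. Benfenati, Chouzenoux and Pesquet introduced a majorization–minimization (MM) algorithm for it and proved that its cluster points are critical. We determine, up to constant factors, when the same algorithm reaches the global minimizer from every starting point. Let $n$ be the dimension, $\sigma^2$ the noise variance, $\mu$ the weight of the $\ell_1$ penalty, and $\Lambda=\sigma^4\min\{n^2\mu,1/\mu\}$. We consider well-conditioned sparse models, at sample sizes for which the graphical lasso is consistent in Frobenius norm. If $\Lambda$ is below a constant, then with high probability there is only one critical point, and every MM sequence converges to it at a dimension-free linear rate. If $\Lambda$ is above another constant, there is a model for which, with high probability, an open set of starting points leads to failure. Below a constant noise level, an eigenvalue constraint removes this obstruction without changing the minimizer.

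## 1 Introduction

Graph inference tasks in genomics, neuroscience and network analysis often amount to estimating a sparse precision matrix, for instance by the graphical lasso [8]. When the observations are corrupted by white Gaussian noise of known variance $\sigma^2>0$, penalized maximum likelihood yields the problem
$$
\underset{C\in\mathcal S_n^{++}}{\text{minimize}}\quad \mathcal F(C)=f(C)+\mathcal T_S(C)+g(C),\tag{1}
$$
where $S$ is the sample covariance matrix, $g$ is a convex penalty, and
$$
f(C)=\log\det(C^{-1}+\sigma^2I),\qquad \mathcal T_S(C)=\operatorname{tr}\big((I+\sigma^2C)^{-1}CS\big).
$$
This formulation is due to Benfenati, Chouzenoux and Pesquet [2], whose noisy graphical lasso corresponds to
$$
g(C)=\mu_0\operatorname{tr}(C^{-1})+\mu\|C\|_1,\qquad \mu_0\ge0,\quad\mu>0.\tag{2}
$$
Since $f$ is convex and $\mathcal T_S$ is concave, they use the MM scheme
$$
C^{(\ell+1)}=\underset{C\in\mathcal S_n^{++}}{\operatorname{argmin}}\ f(C)+\langle\nabla\mathcal T_S(C^{(\ell)}),C\rangle+g(C),\qquad C^{(0)}\in\mathcal S_n^{++}.\tag{3}
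$$
Their convergence theorem [2, Theorem 3] assumes that $f+g$ is proper and coercive and that the initial sublevel set of $\mathcal F$ lies in the relative interior of $\operatorname{dom}g$. Both conditions hold for (2). It states that the cost decreases, that cluster points exist, and that each of them is critical. It gives no rate and does not say whether a minimizer is found.

Several lines of work bear on this question. Łojasiewicz-type arguments give convergence of the whole sequence for many MM and difference-of-convex schemes [3,9,11]. The limit is only known to be critical, and the rate depends on an exponent which is usually unknown. Statistical analyses of the EM algorithm [1] and of linear covariance models [16] give guarantees from a suitable starting point. For $\sigma=0$ the problem is convex, and its estimation error is bounded in [12]. One may also correct $S$ for the noise and insert it in the noiseless likelihood, with a side constraint [6,10]. The stationary points of that different criterion are controlled in [10] through restricted strong convexity.

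Our goal is to replace "critical cluster points" by "linear convergence to the global minimizer" for the unmodified scheme (2)–(3), under the observation model of [2], and to find out when this is possible. The answer depends on the single quantity
$$
\Lambda=\sigma^4\min\{n^2\mu,\ 1/\mu\}.\tag{4}
$$
Theorem 1 gives global convergence from every starting point when $\Lambda$ is small. Theorem 2 shows that this conclusion is false, over the same class of models, when $\Lambda$ is large. Up to constants, failure is therefore possible exactly in the window
$$
\sigma^{-4}n^{-2}\ \lesssim\ \mu\ \lesssim\ \sigma^4 .
$$
As in [2, Theorem 3], the subproblems in (3) are solved exactly.

Section 2 collects properties of one MM step. Section 3 contains the global convergence theorem, and Section 4 its converse. Section 5 treats the eigenvalue constraint.

*Notation:* $\mathcal S_n$ and $\mathcal S_n^{++}$ are the sets of real symmetric and symmetric positive definite $n\times n$ matrices. We use the Frobenius inner product and norm $\|\cdot\|_{\rm F}$, the spectral norm $\|\cdot\|_{\rm S}$, and $\|A\|_1=\sum_{i,j}|A_{ij}|$, which dominates the nuclear norm. $\Gamma_0(\mathcal S_n)$ is the class of proper lower-semicontinuous convex functions, and $f=+\infty$ outside $\mathcal S_n^{++}$. The Bregman divergence of $\phi$ is $D^\phi(C,C')=\phi(C)-\phi(C')-\langle\nabla \phi(C'),C-C'\rangle$. A matrix $C$ is critical if $-\nabla f(C)-\nabla\mathcal T_S(C)\in\partial g(C)$. With $C\in\mathcal S_n^{++}$ we associate
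$$
Y=C^{-1},\qquad W=(I+\sigma^2C)^{-1},\qquad \Theta=CW=(Y+\sigma^2I)^{-1}.
$$
Primes and stars carry over from $C$ to these matrices.

## 2 Majorization–Minimization Approach

Set $\mathcal L_S=f+\mathcal T_S$, so that $\mathcal L_S(C)=\langle S,\Theta\rangle-\log\det\Theta$. Differentiation gives
$$
\nabla f(C)=-YW,\qquad\nabla\mathcal T_S(C)=WSW,\qquad\nabla\mathcal L_S(C)=W(S-\sigma^2I-Y)W,\tag{5}
$$
and, for $A\in\mathcal S_n$,
$$
\begin{aligned}
\nabla^2\mathcal L_S(C)[A,A]&=\operatorname{tr}(YWA\,YWA)-2\sigma^2\operatorname{tr}\big(\nabla\mathcal L_S(C)AWA\big),\\
-\nabla^2\mathcal T_S(C)[A,A]&=2\sigma^2\operatorname{tr}(WSWAWA).
\end{aligned}\tag{6}
$$
Since $\mathcal T_S(C)=\sigma^{-2}\langle S,I-W\rangle$ and $W'-W=\sigma^2W(C-C')W'$, we also have
$$
D^{-\mathcal T_S}(C,C')=\sigma^{-2}\big\|W^{-1/2}(W'-W)S^{1/2}\big\|_{\rm F}^2.\tag{7}
$$
The next facts are standard. Their use to derive linear rates follows the Bregman view of difference-of-convex algorithms in [7].

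**Lemma 1.** *Let $g\in\Gamma_0(\mathcal S_n)$, with $f+g$ proper and coercive. Let $C^+$ be obtained from $C'\in\mathcal S_n^{++}$ by one step of (3).*

*(i) $-\nabla f(C^+)-\nabla\mathcal T_S(C')\in\partial g(C^+)$, and $C'$ is critical if and only if $C^+=C'$.*

*(ii) $\mathcal F\le\mathcal F(C')$ on the segment $[C',C^+]$.*

*(iii) For every $C\in\mathcal S_n^{++}$,*
$$
\mathcal F(C^+)+D^{-\mathcal T_S}(C^+,C')+D^f(C,C^+)\le\mathcal F(C)+D^{-\mathcal T_S}(C,C').
$$

*Proof.* The matrix $C^+$ minimizes the strictly convex majorant $\mathcal F+D^{-\mathcal T_S}(\cdot,C')$, which equals $\mathcal F$ at $C'$. Its optimality condition gives (i), and its convexity gives (ii). The subgradient inequality for $g$ provided by (i) rearranges into (iii). ∎

## 3 Application to Sparse Precision Matrix Estimation

### 3.1 Model and Main Result

Let $\kappa\ge1$ and $n\le s\le n^2$. We denote by $\mathcal U(\kappa,s)$ the set of matrices $C^*\in\mathcal S_n^{++}$ which have their eigenvalues in $[1/\kappa,\kappa]$, have at most $s$ nonzero entries, and satisfy
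$$
\sum_{i=1}^n\Big(\sum_{j=1}^n|C^*_{ij}|-\kappa\Big)_+\le\kappa\sqrt s.\tag{8}
$$
Condition (8) relaxes the usual bound on the $\ell_1$ norms of the rows [5]. For a suitable $\kappa$, it allows a bounded number of arbitrary hubs [13].

Let $\sigma\in\,]0,1]$, $C^*\in\mathcal U(\kappa,s)$ and $N\ge3$. We observe independent vectors $x^{(1)},\dots,x^{(N)}$ with law $\mathcal N(0,\Sigma^*)$, where $\Sigma^*=Y^*+\sigma^2I$, and set $S=N^{-1}\sum_ix^{(i)}(x^{(i)})^\top$. The penalty is (2). For some small $\eta>0$, its weights satisfy
$$
\frac1\eta\sqrt{\frac{\log N}{N}}\le\mu\le\frac{\eta}{\sqrt s},\qquad 0\le\mu_0\le\eta\mu.\tag{9}
$$
Such weights exist as soon as $N\ge\eta^{-4}s\log N$. For $N$ polynomial in $n$, this is the order of the sample size required in the noiseless case in [12].

**Theorem 1.** *For every $\kappa\ge1$ there exist $\eta_0,c,K>0$ such that, if (9) holds with $\eta\le\eta_0$, the following properties hold with probability at least $1-1/N$.*

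*(i) $\mathcal F$ has a unique global minimizer $\widehat C$, and $\|\widehat C-C^*\|_{\rm F}\le K\mu\sqrt s$.*

*(ii) If $\Lambda\le c$, then $\widehat C$ is the only critical point of $\mathcal F$. For every $C^{(0)}\in\mathcal S_n^{++}$, there exists $\ell_0$ such that the sequence (3) satisfies*
$$
(\forall\ell\ge\ell_0)\qquad\|C^{(\ell)}-\widehat C\|_{\rm F}^2\le\Big(\frac{\sigma^2}{\sigma^2+c}\Big)^{\ell-\ell_0}.\tag{10}
$$

*(iii) If $\sigma^4\le c\mu$, one can take $\ell_0\le K\mu^{-1/2}\log N$, whatever the starting point.*

Four lemmas prepare the proof. From now on, $c$ and $K$ denote positive constants which depend only on $\kappa$ and may change from line to line, and $a\lesssim b$ means $a\le Kb$. We decrease $\eta_0\le1$ whenever needed. By (9), $n\le N$, $\mu\ge N^{-1/2}$ and $N\ge\eta^{-4}$. We write
$$
E=S-\Sigma^*,\qquad\Delta=C-C^*,\qquad\mathcal B=\{C\in\mathcal S_n^{++}:\|\Delta\|_1\le N^2\}.
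$$
Let $(\lambda_i,u_i)$ and $(\lambda_a^*,u_a^*)$ be orthonormal eigenpairs of $C$ and $C^*$, and set
$$
w_i=(1+\sigma^2\lambda_i)^{-1},\qquad \pi_{ia}=(u_i^\top u_a^*)^2 .
$$
The matrix $(\pi_{ia})$ is doubly stochastic. For every scalar function $\phi$,
$$
\|\phi(C)-\phi(C^*)\|_{\rm F}^2=\sum_{i,a}\pi_{ia}\big(\phi(\lambda_i)-\phi(\lambda_a^*)\big)^2.\tag{11}
$$

### 3.2 Study of the Sampling Error

The error $E$ is paired with nonlinear functions of $C$, so we need a uniform bound. We obtain it by decoupling and Gaussian comparison, as is done for sample covariance matrices in [14].

**Lemma 2.** *There is a constant $K_0\ge\kappa^2$ such that, with $\varepsilon=K_0\eta$ and probability at least $1-1/N$, we have $\|E\|_{\rm S}\le\varepsilon\mu\sqrt n$ and*
$$
(\forall C\in\mathcal B)\qquad\max\big\{|\langle E,\Theta-\Theta^*\rangle|,\ |\langle E,W\Delta W\rangle|\big\}\le\varepsilon\mu(\|\Delta\|_1+\mu).\tag{12}
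$$

*Proof.* We use three classical facts [4,15].

- Among centered Gaussian processes, smaller $L^2$ increments give a smaller expected supremum (Sudakov–Fernique).
- The supremum deviates from its mean, in $L^p$, by at most an absolute constant times $\sqrt p$ times the largest standard deviation.
- An $n\times N$ standard Gaussian matrix has expected spectral norm at most $\sqrt n+\sqrt N$.

Write $S=XX^\top$ with $X=N^{-1/2}[x^{(1)},\dots,x^{(N)}]$, and let $p=3\log N$. The $L^p$ norm of $\|X\|_{\rm S}$ is $\lesssim1$. If $X'$ is an independent copy of $X$, then $X_\pm=(X\pm X')/\sqrt2$ are independent copies of $X$, and
$$
\langle XX^\top-X'X'^\top,A\rangle=2\langle X_-,AX_+\rangle\qquad(A\in\mathcal S_n).
$$
Given $X_+$, the right-hand side is a Gaussian process with $L^2$ increments $\lesssim N^{-1/2}\|X_+\|_{\rm S}\|A-A'\|_{\rm F}$. Jensen's inequality and the first two facts thus give, for every bounded $\mathcal A\subset\mathcal S_n$,
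$$
\Big\|\sup_{A\in\mathcal A}|\langle E,A\rangle|\Big\|_{L^p}\lesssim N^{-1/2}\Big(\mathbb E\sup_{A\in\mathcal A}|\langle G,A\rangle|+\sqrt p\,\sup_{A\in\mathcal A}\|A\|_{\rm F}\Big),\tag{13}
$$
where $G$ is an $n\times n$ standard Gaussian matrix. For $\mathcal A=\{uu^\top:\|u\|=1\}$, this bound is $\lesssim\sqrt{(n+p)/N}\lesssim\eta\mu\sqrt n$.

Let $\Phi(C)$ be either $\Theta-\Theta^*$ or $W\Delta W=CW^2-WC^*W$. Identity (11) holds for any pair of matrices, so $\Theta$, $CW^2$ and $W$ are 1-Lipschitz functions of $C$ in Frobenius norm. Hence $\Phi$ is $(1+2\kappa)$-Lipschitz, and $\Phi(C^*)=0$. For $\mathcal A_r=\{\Phi(C):\|\Delta\|_1\le r\}$, a second use of Sudakov–Fernique gives
$$
\mathbb E\sup_{A\in\mathcal A_r}|\langle G,A\rangle|\lesssim r\,\mathbb E\max_{i,j}|G_{ij}|\lesssim r\sqrt{\log N}.
$$
The bound (13) for $\mathcal A_r$ is therefore $\lesssim\eta\mu r$.

By Markov's inequality, each supremum exceeds $e$ times its $L^p$ norm with probability at most $N^{-3}$. We conclude by a union bound over $r=2^j\mu$, $0\le j\le\lceil\log_2(N^2/\mu)\rceil$. ∎

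We work on this event from now on. For small $\eta$, the eigenvalues of $S$ lie in $[1/(2\kappa),3\kappa]$.

**Lemma 3.** *The set $\mathcal B$ contains every $C$ with $\mathcal F(C)\le\mathcal F(C^*)+N$. It also contains every output $C$ of an MM step, and such an output satisfies $\mathcal F(C)-\min\mathcal F\lesssim N^{3/2}$.*

*Proof.* By (8), $\|C^*\|_1\le2\kappa n$, so that $\mathcal F(C^*)\lesssim n$. Moreover $\mathcal L_S\ge n+\log\det S\ge-Kn$. In the first case we get $\|C\|_1\lesssim N/\mu\le N^{3/2}$, which suffices because $N$ is large.

If $C$ is obtained from $C'$, Lemma 1(i) reads
$$
YW+\mu_0Y^2=W'SW'+\mu Z,\qquad Z\in\partial\|\cdot\|_1(C).\tag{14}
$$
Taking traces gives $\operatorname{tr}(YW)\lesssim n$. Since $Y=YW+\sigma^2W$, we get $\operatorname{tr}Y\lesssim n$. Pairing (14) with $C$ then gives $\mu\|C\|_1\le n+\mu_0\operatorname{tr}Y\lesssim n$, so $C\in\mathcal B$. Finally, $f(C)\le\operatorname{tr}Y\lesssim n$, $g(C)\lesssim n$, and $\mathcal T_S(C)\lesssim\|C\|_1\lesssim N^{3/2}$. ∎

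### 3.3 Study of the Cost Function

The likelihood term remains bounded when eigenvalues of $C$ tend to infinity. We therefore measure errors after truncation. Let $C_\flat$ be obtained from $C$ by replacing each $\lambda_i$ by $\min\{\lambda_i,2\kappa\}$, and set
$$
H=C-C_\flat,\qquad k=\operatorname{rank}H,\qquad V=\|C_\flat-C^*\|_{\rm F}^2.
$$
By (11), and since $u_i^\top\Delta u_i\ge\lambda_i/2$ whenever $\lambda_i>2\kappa$,
$$
k\le V,\qquad\sum_{\lambda_i>2\kappa}\lambda_i\le2\|\Delta\|_1.\tag{15}
$$
In particular, $V<1$ implies $H=0$ and $V=\|\Delta\|_{\rm F}^2$.

The usual analysis [10,12] bounds the possible decrease of the $\ell_1$ norm by $\sqrt s\,\|\Delta\|_{\rm F}$. The next lemma shows that the truncated error can be used instead.

**Lemma 4.** *For every $C\in\mathcal S_n^{++}$,*
$$
g(C)-g(C^*)\ge\tfrac34\mu\|\Delta\|_1-K\mu\sqrt{sV}.
$$

*Proof.* The function $\Gamma(A)=\sum_{i,j}\min\{|A_{ij}|,|C^*_{ij}|\}$ is subadditive, and
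$$
\|C\|_1-\|C^*\|_1\ge\|\Delta\|_1-2\Gamma(\Delta),\qquad\Gamma(\Delta)\le\sqrt{sV}+\Gamma(H).
$$
If $k=0$, then $\Gamma(H)=0$. Otherwise let $p=\lceil3\sqrt{ks}\rceil\le4\sqrt{sV}$. We claim that
$$
\Gamma(H)\le5\kappa p+\tfrac19\|\Delta\|_1.\tag{16}
$$
If $p\ge n$, this follows from $\Gamma(H)\le\|C^*\|_1\le2\kappa n$.

If $p<n$, let $\mathcal I$ index the $p$ largest diagonal entries of $H$, and let $a$ be the smallest of these entries. By (8), the rows and columns indexed by $\mathcal I$ contribute at most $4\kappa p$ to $\Gamma(H)$. Since $H\succeq0$, all other entries of $H$ have modulus at most $a$. Hence $\Gamma(H)\le4\kappa p+as$.

If $a>0$, define $Q_{ij}=H_{ij}/\sqrt{H_{ii}H_{jj}}$ for $i,j\in\mathcal I$, and $Q_{ij}=0$ otherwise. This matrix is positive semidefinite, with entries in $[-1,1]$, trace $p$, and rank at most $k$. Thus $\|Q\|_{\rm F}^2\ge p^2/k\ge9s$. As $\Delta\succeq H-\kappa I$,
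$$
\|\Delta\|_1\ge\langle\Delta,Q\rangle\ge a\|Q\|_{\rm F}^2-\kappa p\ge9as-\kappa p,
$$
which proves (16).

Consequently, $\|C\|_1-\|C^*\|_1\ge\frac79\|\Delta\|_1-K\sqrt{sV}$. Convexity also gives
$$
\mu_0\operatorname{tr}(Y-Y^*)\ge-\mu_0\langle (Y^*)^2,\Delta\rangle\ge-\varepsilon\mu\|\Delta\|_1.\tag{17}
$$
The result follows for $\varepsilon\le1/36$. ∎

We now turn to the likelihood. Define
$$
\mathrm{KL}(C)=\mathcal L_{\Sigma^*}(C)-\mathcal L_{\Sigma^*}(C^*),\qquad M(C)=\langle\nabla\mathcal L_{\Sigma^*}(C),\Delta\rangle,
$$
$$
J=\sum_{\lambda_i\le2\kappa}\ \sum_a\pi_{ia}\frac{(\lambda_i-\lambda_a^*)^2}{\lambda_i}+\sum_{\lambda_i>2\kappa}(1+w_i^2\lambda_i).
$$
By (11), $V\lesssim J$. The quantity $M(C)$ need not be positive. The factor $\sigma^4$ in (4) comes from the following bound on its negative part.

**Lemma 5.** *For every $C\in\mathcal S_n^{++}$:*

*(i) $V\lesssim\mathrm{KL}(C)\lesssim\mu^{-1/2}(J+\mu\|\Delta\|_1)$.*

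*(ii) If $\sigma^4\le1/(2\kappa^4)$, then $M(C)\ge cJ-K\sigma^4\|\Delta\|_1$.*

*Only the eigenvalue bounds on $C^*$ are needed.*

*Proof.* (i) Let $\chi(x)=x-1-\log x$ and $\theta(\lambda)=\lambda/(1+\sigma^2\lambda)$. Then
$$
\mathrm{KL}(C)=\sum_{i,a}\pi_{ia}\,\chi\big(\theta(\lambda_i)/\theta(\lambda_a^*)\big).
$$
Replacing $\lambda_i$ by $\min\{\lambda_i,2\kappa\}$ does not increase any term. On $]0,2\kappa]$, the function $\theta$ is bounded and $\theta'\ge(1+2\kappa)^{-2}$. The lower bound thus follows from $\chi(x)\ge(x-1)^2/(2\max\{x,1\})$.

For the upper bound, $\chi(x)\le(x-1)^2/x$ bounds each value of $\chi$ by $\kappa w_i(\lambda_i-\lambda_a^*)^2/\lambda_i$. For $\lambda_i>2\kappa$, this is at most
$$
\kappa w_i\lambda_i\le\kappa\mu^{-1/2}(w_i^2\lambda_i+\mu\lambda_i).
$$
We sum and use (15).

(ii) By (5), $M(C)=M_1-M_2$, where
$$
M_1=\operatorname{tr}\big(W^2(CY^*+YC^*-2I)\big)=\sum_{i,a}\pi_{ia}w_i^2\frac{(\lambda_i-\lambda_a^*)^2}{\lambda_i\lambda_a^*}
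$$
and, in the eigenbasis of $C^*$,
$$
M_2=\operatorname{tr}(WY^*WC^*)-\operatorname{tr}W^2=\sum_{a\ne b}W_{ab}^2\frac{(\lambda_a^*-\lambda_b^*)^2}{2\lambda_a^*\lambda_b^*}\le\frac{\kappa^2}2\|W-W^*\|_{\rm F}^2.
$$
Applying (11) to the last norm gives
$$
M(C)\ge\sum_{i,a}\pi_{ia}m_{ia},\qquad m_{ia}=w_i^2(\lambda_i-\lambda_a^*)^2\Big(\frac1{\kappa\lambda_i}-\frac{\kappa^2\sigma^4}2\Big).
$$
Let $T=\kappa^{-3}\sigma^{-4}\ge2\kappa$. There are three cases.

- If $\lambda_i\le2\kappa$, then $m_{ia}\ge c(\lambda_i-\lambda_a^*)^2/\lambda_i$.
- If $2\kappa<\lambda_i\le T$, then $m_{ia}\ge w_i^2\lambda_i/(8\kappa)$ and $(w_i^2\lambda_i)^{-1}\le2/\lambda_i+2\sigma^4\lambda_i\le3$.
- If $\lambda_i>T$, then $m_{ia}\ge-\kappa^2/2$ and $w_i^2\lambda_i\le\kappa^3$.

Hence $M(C)\ge cJ-K\,\#\{i:\lambda_i>T\}$. By (15), this cardinality is at most $2\|\Delta\|_1/T$. ∎

### 3.4 Convergence of the Algorithm

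*Proof (Theorem 1).*

**Step 1: location of the minimizers.** The sublevel sets of $\mathcal F$ are compact in $\mathcal S_n^{++}$, so minimizers exist. They lie in $\mathcal B$ by Lemma 3. We have
$$
\mathcal F(C)-\mathcal F(C^*)=\mathrm{KL}(C)+\langle E,\Theta-\Theta^*\rangle+g(C)-g(C^*).\tag{18}
$$
By Lemmas 2, 4 and 5(i), this is at least $cV-K\mu\sqrt{sV}-\mu^2$ on $\mathcal B$. Every minimizer therefore satisfies $V\lesssim\mu^2s\le\eta^2$, and hence $\|\Delta\|_{\rm F}\lesssim\mu\sqrt s$. The same bound gives
$$
\mathcal F(C^*)-\min\mathcal F\lesssim\mu^2s.\tag{19}
$$

**Step 2: local behavior.** Let $\mathcal V=\{C:\|\Delta\|_{\rm F}\le2\rho\}$ with $\rho\le1/(4\kappa)$. On $\mathcal V$, the eigenvalues of $C$ lie in $[1/(2\kappa),2\kappa]$, and
$$
YW\succeq(6\kappa^2)^{-1}I,\qquad\|\nabla\mathcal L_S(C)\|_{\rm S}\le\varepsilon+4\kappa^2\rho.
$$
By (6), we can fix $\rho$, depending only on $\kappa$, so that $\mathcal L_S$ is $\gamma$-strongly convex on $\mathcal V$ with $\gamma=1/(72\kappa^4)$. Then $\mathcal V$ contains at most one critical point. With Step 1, this proves (i).

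On $\mathcal V$, formula (6) also gives
$$
-\nabla^2\mathcal T_S\preceq(6\kappa\sigma^2/\gamma)\,\nabla^2(f+\mathcal T_S).
$$
Thus $qf+\mathcal T_S$ is convex on $\mathcal V$ for $q=\sigma^2/(\sigma^2+\gamma/(6\kappa))$. By Lemma 1(iii),
$$
C^{(\ell)}\in\mathcal V\quad\Longrightarrow\quad D^f(\widehat C,C^{(\ell+1)})\le D^{-\mathcal T_S}(\widehat C,C^{(\ell)})\le q\,D^f(\widehat C,C^{(\ell)}).\tag{20}
$$
For small $\eta$, the ball of radius $\rho$ about $\widehat C$ lies in $\mathcal V$, where $\gamma I\preceq\nabla^2f\preceq4\kappa^2I$. For $\|A\|_{\rm F}=1$,
$$
D^f(\widehat C,\widehat C+rA)=\int_0^r t\,\nabla^2f(\widehat C+tA)[A,A]\,dt.
$$
It follows that $D^f(\widehat C,C)\ge\frac\gamma2\min\{\|C-\widehat C\|_{\rm F},\rho\}^2$ on $\mathcal S_n^{++}$, and that $D^f(\widehat C,C)\le2\kappa^2\|C-\widehat C\|_{\rm F}^2$ on $\mathcal V$. Induction in (20) now shows that (10) holds as soon as
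$$
\|C^{(\ell_0)}-\widehat C\|_{\rm F}<\rho\sqrt\gamma/(2\kappa).\tag{21}
$$

**Step 3: the case $\sigma^4\le c_1\mu$, where $c_1$ is a small constant.** Let $C$ be obtained from an arbitrary $C'$ by one MM step, and set $\delta=\mathcal F(C')-\mathcal F(C)$. Lemma 1(i) gives
$$
g(C)-g(C^*)\le-M(C)-\langle E,W\Delta W\rangle+\zeta,\qquad\zeta=\langle WSW-W'SW',\Delta\rangle.\tag{22}
$$
Let $U=(W'-W)S^{1/2}$. Lemma 1(iii), tested at $C'$, and (7) give
$$
\|U\|_{\rm F}\le\|W^{-1/2}U\|_{\rm F}\le\sigma\sqrt\delta.
$$
Since $\Delta\succeq-\kappa I$,
$$
\zeta=-2\langle U,\Delta WS^{1/2}\rangle-\langle U,\Delta U\rangle\lesssim\sigma\sqrt\delta\,\|W^{1/2}\Delta W\|_{\rm F}+\delta.
$$
Writing $\Delta=(C_\flat-C^*)+H$ and using $\sigma^2w_i\lambda_i\le1$, we find
$$
\sigma^2\|W^{1/2}\Delta W\|_{\rm F}^2\le2V+2\sum_{\lambda_i>2\kappa}\sigma^2w_i^3\lambda_i^2\lesssim J.
$$
Thus $\zeta\lesssim\sqrt{\delta J}+\delta$.

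By Lemma 3, $C\in\mathcal B$. Inserting Lemmas 2, 4 and 5(ii) in (22) gives
$$
cJ+\big((\tfrac34-\varepsilon)\mu-K\sigma^4\big)\|\Delta\|_1\lesssim\mu\sqrt{sJ}+\mu^2+\sqrt{\delta J}+\delta.
$$
For small $c_1$, we conclude that
$$
J+\mu\|\Delta\|_1\lesssim\mu^2s+\delta.\tag{23}
$$
At a critical point we may take $C'=C$, so that $\delta=0$. The point then lies in $\mathcal V$ and equals $\widehat C$.

To bound $\ell_0$, observe that, by (15),
$$
\operatorname{tr}(Y-Y^*)=-\langle(Y^*)^2,\Delta\rangle+\sum_{i,a}\pi_{ia}\frac{(\lambda_i-\lambda_a^*)^2}{\lambda_i(\lambda_a^*)^2}\lesssim J+\|\Delta\|_1.
$$
Set $e_\ell=\mathcal F(C^{(\ell)})-\min\mathcal F$ and $\delta_\ell=e_{\ell-1}-e_\ell$. The last bound, together with (12), (18), (19), (23) and Lemma 5(i), yields
$$
(\forall\ell\ge1)\qquad e_\ell\lesssim\mu^{-1/2}(\mu^2s+\delta_\ell).
$$
Let $\ell_0$ be the first index $\ell\ge1$ with $\delta_\ell\le\mu^2s$. For $1\le\ell<\ell_0$, we have
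$$
(1+c\sqrt\mu)\,e_\ell\le e_{\ell-1},\qquad e_{\ell-1}>\mu^2s\ge1/N.
$$
Since $e_1\lesssim N^{3/2}$ by Lemma 3, we obtain $\ell_0\lesssim\mu^{-1/2}\log N$. By (23), $\|C^{(\ell_0)}-C^*\|_{\rm F}\lesssim\eta$, so (21) holds. This proves (iii), and (ii) in the present case.

**Step 4: the remaining case.** Assume $\sigma^4>c_1\mu$ and $\Lambda\le c_2$, where $c_2\le c_1$. Then $\sigma^4n^2\mu\le c_2$ and $(\mu n)^2\le c_2/c_1$. The choice of $c_2$ can therefore make
$$
\nu=\max\{\mu n,\ \sigma^4n^2\mu\}
$$
as small as needed.

Let $C$ be critical and $R=W^{-1}$. Multiplying (14), with $C'=C$, by $R$ on both sides gives
$$
Y-Y^*=E_1+\mu RZR,\qquad E_1=E-\mu_0(Y+\sigma^2I)^2.\tag{24}
$$
Here $\|Z\|_{\rm F}\le n$. Testing (24) on the $u_i$ with $\lambda_i\le2\kappa$ gives $1/\lambda_i\le\kappa+\varepsilon+\nu(1+2\kappa)^2$. Hence $\|Y\|_{\rm S}\lesssim1$ and $\|E_1\|_{\rm S}\lesssim\varepsilon\mu\sqrt n$. In particular, $\|E_1\|_{\rm S}\le1/(4\kappa)$ and $\|E_1\|_{\rm F}\lesssim\nu$.

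Testing (24) on the $u_i$ with $\lambda_i>2\kappa$ now gives
$$
\mu\,u_i^\top RZRu_i\le-1/(4\kappa).\tag{25}
$$
It follows that $\langle Z,H\rangle\le0$, and therefore
$$
\|C\|_1=\langle Z,C\rangle\le\|C_\flat\|_1\le2\kappa n+n\sqrt V.
$$
Let $P$ be the orthogonal projector on the range of $H$, and let $(\mathbf e_j)$ be the canonical basis. Summing (25) and using $|Z_{ij}|\le1$,
$$
\frac k{4\kappa}\le\mu\Big(\sum_j\|PR\mathbf e_j\|\Big)^2\le\mu\big(\sqrt{nk}+\sigma^2\|C\|_1\big)^2\lesssim\nu(k+1+V).\tag{26}
$$

Let $P^\perp=I-P$. Since $(\lambda_iI-C^*)u_i=\lambda_iC^*(Y^*-Y)u_i$,
$$
V\lesssim k+\|(Y-Y^*)P^\perp\|_{\rm F}^2=k+\|PY^*P^\perp\|_{\rm F}^2+\|P^\perp(Y-Y^*)P^\perp\|_{\rm F}^2.
$$
The middle term is at most $\kappa^2k$. The last is $\lesssim\nu^2$ by (24), because $\|RP^\perp\|_{\rm S}\le1+2\kappa$. Hence $V\lesssim k+\nu^2$, and (26) gives $k\lesssim\nu(k+1)$. For small $\nu$, the integer $k$ must vanish. Then $\|\Delta\|_{\rm F}\lesssim\nu$, so that $C\in\mathcal V$ and $C=\widehat C$.

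Every MM sequence stays in a compact sublevel set, and its cluster points are critical by [2, Theorem 3]. It therefore converges to $\widehat C$ and eventually satisfies (21). ∎

**Remark 1.** Since $\Lambda\le\sigma^4n$, assertion (ii) covers all admissible weights when $\sigma^4n\le c$. Assertion (iii) allows $\sigma^2$ to be of order $\sqrt\mu$. This is far above the sampling error of the entries of $S$, so the noise need not be statistically negligible.

## 4 Spurious Local Minimizers

We now show that the condition on $\Lambda$ can only be improved by a constant factor.

**Theorem 2.** *There is an absolute constant $\eta_1>0$ such that, for every $\eta\in\,]0,\eta_1]$, there exists $\Lambda_\eta$ with the following property. Suppose that $\sigma\in\,]0,1]$, $N\ge3$, and*
$$
\frac1\eta\sqrt{\frac{\log N}N}\le\mu\le\frac\eta{\sqrt{2n}},\qquad0\le\mu_0\le\eta\mu,\qquad\Lambda\ge\Lambda_\eta.
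$$
*Then there exist $s$ satisfying (9) and $C^*\in\mathcal U(9,s)$ such that, with probability at least $1-1/N$:*

*(i) $\mathcal F$ has a local minimizer which is not global.*

*(ii) For a nonempty open set of starting points, the sequence (3) satisfies*
$$
(\forall \ell\ge0)\qquad\mathcal F(C^{(\ell)})\ge\min\mathcal F+\frac1{200\,\sigma^2}.
$$

The true graph will consist of a hub attached to a clique of weak edges. Removing these edges lowers the penalty. Their effect on the likelihood can be imitated by a nearly degenerate hub, and we shall see that this configuration is trapped when the edges of the hub have the wrong sign.

*Proof.* Here $\kappa=9$, so $c$ and $K$ are absolute. We first take $\eta_1$ small, and then $\Lambda_\eta$ large.

**Step 1: the model.** Set
$$
m=\min\{n-1,\lfloor\eta/(2\mu)\rfloor\},\qquad h=\mu m\le\eta/2,\qquad\alpha=30\sqrt h.
$$
Since $\Lambda\le\min\{n,1/\mu\}$, we have $m\ge\min\{n/2,\eta/(4\mu)\}$. Hence
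$$
m\ge\eta\Lambda/4,\qquad\sigma^4hm\ge\eta^2\Lambda/16,\qquad\mu^2n\le2\eta h.\tag{27}
$$
Let $v\in\mathbb R^{n-1}$ have its first $m$ entries equal to $m^{-1/2}$ and the others zero. We call these $m$ indices the clique. Define
$$
C^*=\begin{pmatrix}8&-4\alpha v^\top\\-4\alpha v&I-(\frac12-2\alpha^2)vv^\top\end{pmatrix},\qquad s=n+m(m+1)\le n^2.
$$
For small $\eta$, the eigenvalues of $C^*$ lie in $[1/9,9]$. Its first row has $\ell_1$ norm $8+4\alpha\sqrt m$, and the others have $\ell_1$ norm at most $9$. Thus $C^*\in\mathcal U(9,s)$. Moreover $\mu^2s\le\eta^2/2+2h^2\le\eta^2$, so (9) holds. We work on the event of Lemma 2.

**Step 2: a change of variables.** Parametrize $\mathcal S_n^{++}$ homeomorphically by
$$
C=\begin{pmatrix}t&tb^\top\\tb&B+tbb^\top\end{pmatrix},\qquad t>0,\quad b\in\mathbb R^{n-1},\quad B\in\mathcal S_{n-1}^{++}.
$$
For $C^*$, the parameters are $t^*=8$, $b^*=-\alpha v/2$ and $B^*=I-vv^\top/2$. Consequently,
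$$
\Sigma^*=\begin{pmatrix}y+\sigma^2&\alpha v^\top\\\alpha v&\Sigma_1^*\end{pmatrix},\qquad y=\frac18+\frac{\alpha^2}2\le\frac29,\qquad\Sigma_1^*=(1+\sigma^2)I+vv^\top.
$$
Set
$$
z=(I+\sigma^2B)^{-1}b,\qquad\tau=\sigma^2+1/t+\sigma^2b^\top z.
$$
The lower diagonal block of $Y+\sigma^2I$ is $\Sigma_1=B^{-1}+\sigma^2I$. Its lower left block is $-\Sigma_1z$, and the Schur complement of $\Sigma_1$ is $\tau$. Block inversion therefore gives
$$
\mathrm{KL}(C)=\mathrm{KL}_1(B)+\Psi_0+\Psi(C).
$$
Here $\mathrm{KL}_1$ is the function $\mathrm{KL}$ associated with $B^*$ in dimension $n-1$, and
$$
\Psi(C)=\log\frac\tau{\sigma^2}+\frac{y+\sigma^2+2\alpha v^\top z+z^\top\Sigma_1^*z}\tau-\frac{y+\sigma^2}{\sigma^2},\qquad\Psi_0=\frac y{\sigma^2}-\log\frac{\tau^*}{\sigma^2}.
$$
As $\sigma^2\le\tau^*\le y+\sigma^2$, the convexity of $\chi$ gives
$$
0.007\,\sigma^{-2}\le\chi(9/8)\,\sigma^{-2}\le\chi(1+y/\sigma^2)\le\Psi_0\le\sigma^{-2}.\tag{28}
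$$
By (18),
$$
\widetilde{\mathcal F}(C):=\mathcal F(C)-\mathcal F(C^*)-\Psi_0=\mathrm{KL}_1(B)+\Psi(C)+\Pi(C),
$$
where $\Pi(C)=g(C)-g(C^*)+\langle E,\Theta-\Theta^*\rangle$. Since $\Psi_0\le\sigma^{-2}\le\mu^{-1/2}\le N$, Lemma 3 shows that $\widetilde{\mathcal F}>0$ outside $\mathcal B$.

Finally, set $t_1=32/(\sigma^4h)$, $x=\sqrt t\,v^\top b$ and $d=\|B-B^*\|_{\rm F}$, and consider the open set
$$
\mathcal O=\{C\in\mathcal S_n^{++}:\ t>t_1,\ x>0,\ d<1/4\}.
$$
Its closure and boundary are taken relative to $\mathcal S_n^{++}$.

**Step 3: a point of low cost in $\mathcal O$.** Let $C^\circ\in\mathcal O$ have parameters
$$
t=t_2=10^6/(\sigma^4h),\qquad b=v/\sqrt{2t_2},\qquad B=B^*.
$$
Its lower diagonal block is $I$. By (27), $t_2/m$ and $1/m$ are as small as we wish.

The function $r\mapsto\log r+(y+\sigma^2)/r$ decreases on $]0,y+\sigma^2]$, and $\sigma^2\le\tau\le\sigma^2+2/t_2\le\sigma^2+y$. Hence
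$$
\Psi(C^\circ)\le\sigma^{-2}\Big(\frac{2\alpha}{\sqrt{2t_2}}+\frac3{2t_2}\Big)\le\frac h{16}.
$$
Next,
$$
\|C^\circ\|_1-\|C^*\|_1\le t_2+\sqrt{2t_2m}-(\tfrac12-2\alpha^2)(m-2).
$$
Also $\operatorname{tr}(C^\circ)^{-1}-\operatorname{tr}Y^*=2/t_2-y<0$, and $\|C^\circ-C^*\|_1\lesssim m$, so that $C^\circ\in\mathcal B$. With (12), these bounds give $\Pi(C^\circ)\le-h/3$. Therefore
$$
\widetilde{\mathcal F}(C^\circ)<-h/4.\tag{29}
$$

**Step 4: a lower bound on $\overline{\mathcal O}\cap\mathcal B$.** On this set, $B\preceq\frac54I$, so Lemma 5(i) gives $\mathrm{KL}_1(B)\ge cd^2$.

The inequality $\log(\tau/\sigma^2)\ge1-\sigma^2/\tau$ gives
$$
\Psi(C)\ge\frac1\tau\Big(2\alpha v^\top z+z^\top\Sigma_1^*z-y\,b^\top z-\frac y{\sigma^2t}\Big).
$$
We have $\Sigma_1^*\succeq I$ and $y\,b^\top z\le\frac94y\|z\|^2\le\frac12\|z\|^2$. Moreover,
$$
0\le v^\top b=(1+\sigma^2/2)\,v^\top z+\sigma^2v^\top(B-B^*)z,
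$$
whence
$$
2\alpha v^\top z\ge\alpha v^\top b-2\alpha\sigma^2d\|z\|\ge\alpha v^\top b-\tfrac14\|z\|^2-4\alpha^2\sigma^4d^2.
$$
Since $\tau\ge\sigma^2$ and $t\ge t_1$, we obtain
$$
\Psi(C)\ge\frac1\tau\Big(\frac{\alpha x}{\sqrt t}+\frac{\|z\|^2}4\Big)-4\alpha^2d^2-\frac h{32}.\tag{30}
$$

By (12) and (17),
$$
\Pi(C)\ge\mu\sum_{i,j}\big(|C_{ij}|-|C^*_{ij}|-2\varepsilon|\Delta_{ij}|\big)-\mu^2.
$$
Each summand is at least $(1-2\varepsilon)|C_{ij}|-(1+2\varepsilon)|C^*_{ij}|$. We split the sum into four parts.

- The first row and column contribute at least $-K\sqrt m$.
- Each other diagonal entry contributes at least $-2\max\{-\Delta_{ii},0\}$, where $\Delta_{ii}\ge(B-B^*)_{ii}-2\alpha^2v_i^2$. Their total is at least $-2\sqrt n\,d-4\alpha^2$.
- Within the clique, $\sum_{i\ne j}|C^*_{ij}|\le m/2$, while
$$
\sum_{i\ne j}|C_{ij}|\ge\Big(\sum_{i\le m}B_{ii}-m\,v^\top Bv-mx^2\Big)_+\ge m(\tfrac12-x^2)_+-\tfrac12-2md.
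$$
 These entries contribute at least $-m\min\{x^2,\frac12\}-2\varepsilon m-\frac12-2md$.
- The remaining entries have $C^*_{ij}=0$ and contribute nonnegatively.

Thus
$$
\Pi(C)\ge-h\min\{x^2,\tfrac12\}-2(h+\mu\sqrt n)\,d-Kh(\eta+m^{-1/2}).
$$
We add this bound to (30) and to $\mathrm{KL}_1(B)\ge cd^2$. The term $4\alpha^2d^2$ is absorbed because $\alpha$ is small. By Young's inequality and (27), absorbing the term linear in $d$ costs at most $K(h^2+\mu^2n)\lesssim\eta h$. With our choice of constants,
$$
\widetilde{\mathcal F}(C)\ge cd^2+\frac1\tau\Big(\frac{\alpha x}{\sqrt t}+\frac{\|z\|^2}4\Big)-h\min\{x^2,\tfrac12\}-\frac h{16}.\tag{31}
$$

**Step 5: the barrier.** By (31), and since $\widetilde{\mathcal F}>0$ outside $\mathcal B$, we have $\widetilde{\mathcal F}\ge-h$ on $\overline{\mathcal O}$. We claim that $\widetilde{\mathcal F}\ge-h/16$ on $\partial\mathcal O$.

For small $h$, the claim follows at once from (31) if $x=0$ or $d=1/4$. If $t=t_1$, then $\tau\le\sigma^2(2+3\|z\|^2)$, and there are two cases.

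- If $\|z\|\ge1$, then $\|z\|^2/(4\tau)\ge1/20\ge h$.
- If $\|z\|<1$, then
$$
\frac{\alpha x}{\tau\sqrt{t_1}}\ge\frac{30}{5\sqrt{32}}\,hx\ge hx\ge h\min\{x^2,\tfrac12\}.
$$

This proves the claim.

By compactness of the sublevel sets, $\mathcal F$ attains its minimum over $\overline{\mathcal O}$. By (29) and the claim, it does so at a point of $\mathcal O$, which is therefore a local minimizer. By (28), on $\overline{\mathcal O}$,
$$
\mathcal F\ge\mathcal F(C^*)+\Psi_0-h\ge\min\mathcal F+1/(200\sigma^2).
$$
This proves (i).

The set $\{C\in\mathcal O:\widetilde{\mathcal F}(C)<-h/4\}$ is open and contains $C^\circ$. By Lemma 1(ii), the segment traced by an MM step from this set cannot meet $\partial\mathcal O$. The set is therefore invariant under (3), which proves (ii). ∎

**Remark 2.** With the usual choice $\mu\asymp\sqrt{\log N/N}$, the window reads
$$
\sigma^{-8}\lesssim N/\log N\lesssim\sigma^8n^4.
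$$
Increasing the sample size can thus move a problem into the window. The example uses one hub. We do not know whether the window is smaller for graphs without hubs.

## 5 Eigenvalue Constraint

The points of $\mathcal O$ have a very large eigenvalue. This suggests adding an upper bound on the spectrum, as is done for other criteria in [10]. The next result holds for arbitrary data and arbitrary convex penalties, without the relative interior condition of [2].

**Proposition 1.** *Let $S\succeq0$, $\sigma>0$ and $\omega>0$. Let $g\in\Gamma_0(\mathcal S_n)$ satisfy $\varnothing\ne\operatorname{dom}g\cap\mathcal S_n^{++}\subset\{C\preceq\omega I\}$. If*
$$
q=\frac{2\sigma^2\omega^2\|S\|_{\rm S}}{(1+\sigma^2\omega)(1+2\sigma^2\omega)}<1,
$$
*then $\mathcal F$ has a unique critical point $\overline C$, which is its minimizer. Every sequence (3) satisfies*
$$
(\forall\ell\ge1)\qquad\frac{\|C^{(\ell)}-\overline C\|_{\rm F}^2}{2\omega^2(1+\sigma^2\omega)^2}\le D^f(\overline C,C^{(\ell)})\le q^{\ell-1}D^f(\overline C,C^{(1)}).
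$$

*Proof.* Let $\xi_i=\sigma^2\lambda_i$. In the eigenbasis of $C$,
$$
\nabla^2f(C)[A,A]=\sum_{i,j}A_{ij}^2\,w_iw_j\,\frac{1+\xi_i+\xi_j}{\lambda_i\lambda_j},
$$
while (6) gives
$$
-\nabla^2\mathcal T_S(C)[A,A]\le\sigma^2\|S\|_{\rm S}\sum_{i,j}A_{ij}^2\,w_iw_j(w_i+w_j).
$$
The ratio of the coefficients is
$$
\frac{\|S\|_{\rm S}}{\sigma^2}\cdot\frac{\xi_i\xi_j(2+\xi_i+\xi_j)}{(1+\xi_i)(1+\xi_j)(1+\xi_i+\xi_j)}.
$$
The second factor is symmetric, and its logarithmic derivative in $\xi_i$ is
$$
\frac1{\xi_i(1+\xi_i)}-\frac1{(1+\xi_i+\xi_j)(2+\xi_i+\xi_j)}>0.
$$
The ratio is therefore at most $q$ on $\{0\prec C\preceq\omega I\}$. On this set, $qf+\mathcal T_S$ is convex and $f$ is strongly convex with modulus $\omega^{-2}(1+\sigma^2\omega)^{-2}$. Hence $\mathcal F$ is strongly convex and has a unique critical point, which minimizes it. All iterates with $\ell\ge1$ lie in this set, so Lemma 1(iii) gives the contraction as in (20). ∎

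**Corollary 1.** *In the setting of Theorem 1, suppose that $24\kappa^3\sigma^2<1$, with no condition on $\Lambda$. Add the constraint $C\preceq2\kappa I$ to each subproblem (3). With probability at least $1-1/N$, every resulting sequence converges to the global minimizer $\widehat C$ of the unconstrained problem, and*
$$
(\forall\ell\ge1)\qquad\|C^{(\ell)}-\widehat C\|_{\rm F}^2\le K(24\kappa^3\sigma^2)^{\ell-1}D^f(\widehat C,C^{(1)}).
$$

*Proof.* By Theorem 1(i), $\widehat C$ satisfies the constraint. We apply Proposition 1 with $\omega=2\kappa$ and $\|S\|_{\rm S}\le3\kappa$. ∎

In the Douglas–Rachford inner loop of [2], this constraint only requires clipping the eigenvalues returned by the spectral proximity step.

## 6 Conclusions

For the noisy graphical lasso on the class $\mathcal U(\kappa,s)$, the quantity $\sigma^4\min\{n^2\mu,1/\mu\}$ decides whether the MM algorithm of [2] is guaranteed to succeed from every starting point. When it is small, criticality of the cluster points improves to linear convergence of the whole sequence to the unique global minimizer. When it is large, some model in the class has spurious local minimizers which trap the algorithm. Below a constant noise level, an eigenvalue constraint restores global convergence to the same estimator. The analysis requires $N\gtrsim s\log N$ and does not cover the case of fewer observations than variables.
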